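\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\DeclareMathOperator*{\kmax}{k-max}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Averages of Order Statistics: A Short Proof]{A Short Proof of the Lechner--Passenbrunner--Prochno Estimates for Order Statistics of Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Select one entry at random from each row of a non-negative $n\times N$ matrix, so that each position is selected with probability $1/N$ and each pair of positions with probability at most $C_G/N^2$. Lechner, Passenbrunner and Prochno showed that the expected sum of the $\ell\le n$ largest selected entries is comparable to $1/N$ times the sum of the $\ell N$ largest entries of the matrix. We give a short proof that uses only the Cauchy--Schwarz inequality and improves their constants $2^{-5}(1+2C_G)^{-2}$ and $2$ to $(1+C_G)^{-1}$ and $1$. When $C_G$ is a positive integer, these are the best constants that depend on $C_G$ alone. The corresponding estimate for $\ell_p$ norms, $1\le p<\infty$, follows without interpolation.
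\end{abstract}

\maketitle

\section{Introduction and Main Results}\label{sec:intro}

Averages over permutations are a standard tool in the study of symmetric Banach spaces and of their embeddings into $L_1$. Much of this work rests on an inequality of S.~Kwapie\'n and C.~Sch\"utt \cite{KS1,KS2}: if $s(1)\ge s(2)\ge\dots$ are the absolute values of the entries of an $n\times n$ matrix $a$, then
\begin{equation}\label{eq:KS}
\frac{1}{2n}\sum_{j=1}^n s(j)\le \frac1{n!}\sum_{\pi\in\mathfrak S_n}\max_{1\le i\le n}|a_{i\pi(i)}|\le\frac1n\sum_{j=1}^n s(j).
\end{equation}
R.~Lechner, M.~Passenbrunner and J.~Prochno \cite[Theorem 1.1]{LPP1} extended \eqref{eq:KS} from the maximum to the sum of the $\ell$ largest terms, and from permutations to families of maps subject to two probabilistic conditions. The purpose of this note is to prove their theorem in a few lines, and with better constants.

Write $I=\{1,\dots,n\}$ and $J=\{1,\dots,N\}$. For $a\in\R^{n\times N}$, let $s(1)\ge\dots\ge s(nN)$ be the numbers $|a_{ij}|$, listed with multiplicity. The symbol $\kmax$ stands for the $k$-th largest term of a finite sequence. The symbols $\Pro$ and $\E$ refer to the uniform distribution on the family $G$ below.

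\begin{thm}\label{thm:main}
Let $G$ be a non-empty finite family of maps $g\colon I\to J$, and let $C_G>0$. Suppose that
\begin{enumerate}[(i)]
\item $\Pro(g(i)=j)=1/N$ for every $(i,j)\in I\times J$,
\item $\Pro(g(i_1)=j_1,\,g(i_2)=j_2)\le C_G/N^2$ whenever $(i_1,j_1)\ne(i_2,j_2)$.
\end{enumerate}
Then every $a\in\R^{n\times N}$ and every integer $1\le\ell\le n$ satisfy
\begin{equation}\label{eq:main}
\frac{1}{1+C_G}\cdot\frac1N\sum_{j=1}^{\ell N}s(j)\le\E\sum_{k=1}^{\ell}\kmax_{1\le i\le n}|a_{ig(i)}|\le\frac1N\sum_{j=1}^{\ell N}s(j).
\end{equation}
\end{thm}

The hypotheses are those of \cite{LPP1}, where the constants are $2^{-5}(1+2C_G)^{-2}$ on the left and $2$ on the right. The lower bound there goes through six lemmas, which involve inclusion-exclusion, the Paley--Zygmund inequality and a reduction to two-valued matrices. The upper bound uses the extreme points of an Orlicz ball. The same authors later extended their reduction to bivariate functions \cite{LPP2}. R.~Lata{\l}a and M.~Strzelecka \cite[Theorem 2]{LS} proved an estimate of the same type for random vectors whose joint tails satisfy an analogue of (ii). They use truncation, second moments and tail integrals, and treat small $\ell$ separately. In all three proofs the loss in the lower bound is quadratic in the correlation constant.

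The proof below needs no reduction to special matrices, no tail estimate and no distinction between ranges of $\ell$. Let $S$ be the sum under the expectation in \eqref{eq:main}. Suppose that $g$ selects $X$ of the $\ell N$ largest entries, and that these add up to $Z$. For every $g$ we have
\[
Z\le\Big(1+\frac{X-1}{\ell}\Big)S\qquad\text{and}\qquad S\le Z+s(\ell N)(\ell-X).
\]
The first inequality gives the lower bound by Cauchy--Schwarz, and the second gives the upper bound because $\E X=\ell$. The saving comes from using the mixed moment $\E[Z(X-1)]$ in place of a second moment. It is linear in the numbers $s(j)$, so condition (ii) bounds it directly by a multiple of $\E Z$, however unequal these numbers are.

Both steps have precedents. The lower bound is a weighted form of the Cauchy--Schwarz argument that K.~L.~Chung and P.~Erd\H os \cite{CE} used for the probability of a union (see also \cite{dC}), and it reduces to that argument when $\ell=1$ and $s(1)=\dots=s(N)$. For lower bounds on maxima of pairwise independent variables, see \cite{K}. An unweighted relative, $\E\min\{\ell,X\}\ge\ell\mu/(\ell+\mu)$ for a sum $X$ of independent indicators with $\E X=\mu$, is used in \cite[Lemma 5.2]{L}. Counting the elements selected together with a given one, as in Lemma~\ref{lem:moment}, is familiar from contention resolution; see \cite[Section 3]{GHKL} for the pairwise independent case. The upper bound is the classical threshold argument, which appears for maxima in \cite{LR} and in a variant for sums in \cite[Proposition 1]{LS}.

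Here are two examples. Neither is needed for the proof.

\begin{example}
For the permutation group $\mathfrak S_n$ one may take $C_G=2$, and for the family of all maps from $I$ to $J$ one may take $C_G=1$. The lower constants in \eqref{eq:main} are then $1/3$ and $1/2$, in place of $1/800$ and $1/288$ in \cite{LPP1}.
\end{example}

\begin{example}
Constant matrices give equality on the right of \eqref{eq:main}. We show that if $C_G$ is a positive integer $r$, then no constant larger than $1/(1+r)$ is valid on the left for all $n$, $N$, $\ell$ and $G$. Let $q$ be one of the infinitely many primes with $q\equiv1\pmod{r+1}$. Identify $I$ and $J$ with the field $\F_q$, and let $G$ consist of the maps
\[
g(i)=u(i-w)^{r+1}+v,\qquad u,v,w\in\F_q,\quad u\ne0.
\]
Since $2\le r+1<q$, different triples give different maps. Condition (i) holds because $v$ is uniform. In (ii) we may assume $i_1\neq i_2$, as the event is otherwise empty. Exactly $r$ values of $w$ satisfy $(i_1-w)^{r+1}=(i_2-w)^{r+1}$, one for each $(r+1)$-th root of unity other than $1$. If $j_1=j_2$, then $w$ must be one of these, $u$ is free and $v$ is determined, so the probability is $r/q^2$. If $j_1\ne j_2$, then $w$ must be one of the other $q-r$ values and $u,v$ are determined, so the probability is $(q-r)/(q^2(q-1))\le 1/q^2$. Thus (ii) holds with $C_G=r$.

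Now let $\ell=1$, and let $a$ have ones in the column $j=0$ and zeros elsewhere. The right side of \eqref{eq:main} equals $1$. The middle term is the probability that $g$ has a zero, that is, that $-v/u$ is an $(r+1)$-th power. This equals $\frac1q\big(1+\frac{q-1}{r+1}\big)$, which tends to $1/(1+r)$ as $q\to\infty$.
\end{example}

In \cite[Theorem 1.2]{LPP1}, the estimate for order statistics is combined with real interpolation to extend an $\ell_p$ inequality from \cite{KS1}. Summation by parts is enough for this step, and it gives an explicit constant.

\begin{thm}\label{thm:application}
Let $G$ and $C_G$ satisfy the hypotheses of Theorem~\ref{thm:main}. For $a\in\R^{n\times N}$ and $1\le p<\infty$, put
\[
A_p=\frac1N\sum_{j=1}^Ns(j)+\Big(\frac1N\sum_{j=N+1}^{nN}s(j)^p\Big)^{1/p}.
\]
Then
\[
\frac{A_p}{2(1+C_G)}\le\E\Big(\sum_{i=1}^n|a_{ig(i)}|^p\Big)^{1/p}\le A_p.
\]
\end{thm}

Section~\ref{sec:notation} fixes the notation. The two halves of Theorem~\ref{thm:main} are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}, and Theorem~\ref{thm:application} is deduced in Section~\ref{sec:application}.

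\section{Notation and Preliminaries}\label{sec:notation}

Fix $G$, $a$ and $\ell$ as in Theorem~\ref{thm:main}. As in \cite{LPP1}, number the positions in $I\times J$ from $1$ to $nN$ so that the entry in position $j$ has absolute value $s(j)$, breaking ties arbitrarily. Let $Y_j(g)=1$ if position $j$ lies on the graph of $g$, and $Y_j(g)=0$ otherwise. The numbers $|a_{ig(i)}|$, $i\in I$, are then exactly the numbers $s(j)$ with $Y_j(g)=1$, counted with multiplicity. We call them the \emph{selected entries}. Conditions (i) and (ii) read
\[
\E Y_j=\frac1N,\qquad \E[Y_jY_k]\le\frac{C_G}{N^2}\quad(j\ne k).
\]
Let $S$ be the sum of the $\ell$ largest selected entries, and put
\[
X=\sum_{j=1}^{\ell N}Y_j,\qquad Z=\sum_{j=1}^{\ell N}s(j)Y_j.
\]
Then $\E X=\ell$ and $\E Z=\frac1N\sum_{j=1}^{\ell N}s(j)$. Hence \eqref{eq:main} is the assertion that
\begin{equation}\label{eq:goal}
\frac{\E Z}{1+C_G}\le\E S\le\E Z.
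\end{equation}

\section{The lower bound}\label{sec:lower}

\subsection{The two ingredients}
Put $W=1+(X-1)/\ell$, and note that $W\ge0$.

\begin{lemma}\label{lem:pointwise}
At every point of $G$ we have $Z\le WS$.
\end{lemma}

\begin{proof}
The number $Z$ is a sum of $X$ selected entries. Divide them into $\lceil X/\ell\rceil$ groups of at most $\ell$ entries. Each group has sum at most $S$, and $\lceil X/\ell\rceil\le(X+\ell-1)/\ell=W$.
\end{proof}

\begin{lemma}\label{lem:moment}
We have $\E[ZW]\le(1+C_G)\,\E Z$.
\end{lemma}

\begin{proof}
Let $j\le\ell N$. Since $Y_j^2=Y_j$,
\[
\E[Y_jW]=\E Y_j+\frac1\ell\sum_{k\le\ell N,\ k\ne j}\E[Y_jY_k]\le\frac1N+\frac1\ell\cdot\ell N\cdot\frac{C_G}{N^2}=\frac{1+C_G}{N}.
\]
Multiply by $s(j)$ and sum over $j\le\ell N$.
\end{proof}

\subsection{Conclusion}
By Lemma~\ref{lem:pointwise}, $Z\le\sqrt{S}\,\sqrt{ZW}$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:moment} give
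\[
(\E Z)^2\le\E S\cdot\E[ZW]\le(1+C_G)\,\E S\cdot\E Z.
\]
Dividing by $\E Z$ proves the left inequality in \eqref{eq:goal}, which is trivial if $\E Z=0$.

\section{The upper bound}\label{sec:upper}

Put $t=s(\ell N)$ and write $x_+=\max\{x,0\}$. Apply $x\le t+(x-t)_+$ to the $\ell$ largest selected entries, and add the non-negative terms $(x-t)_+$ for the other selected entries. Since $s(j)\ge t$ for $j\le\ell N$ and $s(j)\le t$ for $j>\ell N$, we get
\[
S\le\ell t+\sum_{j=1}^{nN}(s(j)-t)_+\,Y_j=\ell t+Z-tX.
\]
As $\E X=\ell$, taking expectations yields $\E S\le\E Z$. This is the right inequality in \eqref{eq:goal}, and Theorem~\ref{thm:main} is proved.\qed

\section{An application to $\ell_p$ norms}\label{sec:application}

\subsection*{Proof of Theorem~\ref{thm:application}}
For the upper bound we follow \cite{KS1} and \cite{LPP1}. We have
\[
\Big(\sum_{i=1}^n|a_{ig(i)}|^p\Big)^{1/p}\le\sum_{j=1}^Ns(j)Y_j+\Big(\sum_{j=N+1}^{nN}s(j)^pY_j\Big)^{1/p},
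\]
and by Jensen's inequality the expectation of the right side is at most $A_p$.

For the lower bound we may assume $a\ne0$. Consider the block averages
\[
b_k=\frac1N\sum_{j=(k-1)N+1}^{kN}s(j),\qquad 1\le k\le n.
\]
Since $s(j)\le b_k$ whenever $j>kN$,
\begin{equation}\label{eq:blocks}
A_p\le b_1+\Big(\sum_{k=1}^{n-1}b_k^p\Big)^{1/p}\le2\|b\|_p.
\end{equation}
By Theorem~\ref{thm:main}, for $\ell=1,\dots,n$,
\[
\sum_{k=1}^\ell b_k\le(1+C_G)\,\E\sum_{k=1}^\ell\kmax_{1\le i\le n}|a_{ig(i)}|.
\]
Let $w_k=b_k^{p-1}$ for $k\le n$, with $0^0=1$, and let $w_{n+1}=0$. Multiply the $\ell$-th inequality by $w_\ell-w_{\ell+1}\ge0$, sum over $\ell$, and apply H\"older's inequality. This gives
\begin{align*}
\|b\|_p^p=\sum_{k=1}^nw_kb_k&\le(1+C_G)\,\E\sum_{k=1}^nw_k\kmax_{1\le i\le n}|a_{ig(i)}|\\
&\le(1+C_G)\,\|b\|_p^{p-1}\,\E\Big(\sum_{i=1}^n|a_{ig(i)}|^p\Big)^{1/p}.
\end{align*}
Divide by $\|b\|_p^{p-1}$ and use \eqref{eq:blocks}.\qed

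\end{document}
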